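# The Value of Unlabeled Data in Weak Supervision under Arbitrary Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision infers labels from the votes of $m$ noisy sources. Standard estimators need a nearly correct model of the dependence among the sources, and a wrong model leaves a bias that more unlabeled data does not remove. We show that no such model is needed for classification. Let an arbitrary hidden state confound all the sources, and suppose that within each state they are weakly dependent and no worse than chance. We give a one-pass, polynomial-time algorithm that uses $n$ unlabeled points and no labels. Its error is at most the constant-margin error of the best nonnegative weighted vote, plus $O(m/n)$. Labeled data cannot improve this rate, so against this benchmark a labeled point is worth only a constant number of unlabeled points. If the sources are independent within each state and bounded away from perfect, the error is $R_{\rm lin}^{1-o(1)}+O(m/n)$, where $R_{\rm lin}$ is the error of the best weighted vote. A second estimator, which is not efficient, competes with nonlinear rules and attains the Bayes error exponent for any fixed number of states.

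## 1 Introduction

A user who needs a training set can pay for true labels, or can collect the votes of cheap sources on unlabeled points and estimate how to combine them. The second option rests on a latent variable model, usually one in which the sources are independent given the label. Real sources are not independent. They fail together on hard inputs and succeed together on the topics they were built for.

Chen et al. (2021) asked what this misspecification does to the value of unlabeled data. They studied an Ising model in which each source depends on at most one other. There the method of moments has a standing bias, so the number of unlabeled points that one label replaces grows without bound. A median correction removes the bias when dependencies are sparse. On their real data, where they expected many small dependencies, most of the gap in loss remained. This leaves the central question open: when dependence is dense and unknown, is the advantage of labels real, or is it a defect of the estimators?

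We answer this question for a large nonparametric class. A hidden state, such as topic or difficulty, may take any number of values and may change every accuracy in any way. We require only that in each state the sources are no worse than chance and are weakly dependent. Every pair of sources can then be strongly dependent given the label, and the accuracies need not be identifiable. The class contains the model of Chen et al. and the one-coin Dawid–Skene, item-difficulty and permutation-based models with nonadversarial workers.

Our main result (Theorem 1) is an oracle inequality for a learner that never sees a label:
$$\text{error}\ \le\ \text{best constant-margin error of a nonnegative weighted vote}\ +\ \frac{m}{50n}.$$
No term depends on the number of states or the strength of the confounding. The bound tolerates small arbitrary violations of the assumptions. When the sources are independent within states and bounded away from perfect, the margin costs only a subpolynomial factor (Corollary 1).

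We then treat nonlinear rules (Theorem 2), including the Bayes rule (Corollary 2). Theorem 3 shows that labels do not improve the rate $m/n$ and that the margin cannot be dropped in general. As applications, we bound the data value ratio by an absolute constant and show that very few labels suffice for tuning. We end with an example in which the corrected method of moments is barely better than guessing, while our error is exponentially small.

## 2 Related Work

**Label models with dependencies.** Most guarantees use a dependency graph that is known (Ratner et al., 2016; Fu et al., 2020) or structured enough to learn or avoid (Jaffe et al., 2016; Varma et al., 2019; Chen et al., 2021). Balasubramanian et al. (2026) use Ising models for language-model judges. These methods fit a model of the votes. We fit none.

**Crowdsourcing.** For the model of Dawid and Skene (1979), efficient estimators and the optimal error exponent are known (Zhang et al., 2016; Gao et al., 2016). Extensions allow a scalar difficulty (Khetan and Oh, 2016) or finitely many task types (Kim et al., 2021). The closest work is by Shah et al. (2021), who also assume that every worker is no worse than chance on every task. They require a ranking of the workers common to all tasks. Their minimax result concerns a difficulty-weighted loss, and they note that their error exponents do not adapt to the signal. We need no ranking and compete with the best weights for the distribution at hand.

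**Self-training and low-density separation.** Searching for a boundary that avoids the unlabeled data is a classical idea (Joachims, 1999; Balcan and Blum, 2010). It has semidefinite relaxations (Xu et al., 2004) and is NP-hard in general (Karnin et al., 2012). Analyses of self-training assume, for example, expansion (Wei et al., 2021) or an isotropic two-component mixture with a good initial classifier (Frei et al., 2022). Our algorithm needs no initial classifier.

**Tools.** We use online gradient descent (Zinkevich, 2003) and the barrier potential of Batson et al. (2012), in the regret form of Allen-Zhu et al. (2015). Our tail bound is the martingale John–Nirenberg argument (Garsia, 1973). The treatment of large weights in Corollary 1 follows the critical-index idea of Servedio (2007).

## 3 Background and Problem Setting

We describe the model, the classifier, how it is trained, and the benchmark.

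**Setup.** A point has a label $Y\in\{-1,1\}$ and votes $\lambda\in[-1,1]^m$, with joint law $P$. The vector $Z=Y\lambda$ records which sources are right. Training points are i.i.d. Norms without a subscript are Euclidean or spectral, and $y_+,y_-$ are the positive and negative parts of $y$. Let
$$W=\{w\in\mathbb R^m: w\ge0,\ \|w\|\le1\}.$$
The letters $C,c$ denote positive absolute constants, and $C_\delta$ depends only on $\delta$.

**Theoretical model.** The basic case is a *positive product mixture*. This means that $\lambda\in\{-1,1\}^m$ and that, given some random variable $H$, the coordinates of $Z$ are independent with accuracies $\mathbb E[Z_i\mid H]\ge0$. Nothing is assumed about $H$. The next definition also allows dependence within a state.

**Definition 1.** Let $\kappa\ge1$. The law $P$ is *$\kappa$-regular* if $Z$ can be realized together with a finite filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_K$ such that $M_k=\mathbb E[Z\mid\mathcal F_k]$ satisfies $M_K=Z$ and, almost surely for all $k$,
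$$\text{(i) }\|(M_0)_-\|\le\kappa,\qquad\text{(ii) }\|M_k-M_{k-1}\|\le2\kappa,\qquad\text{(iii) }\operatorname{Cov}(Z\mid\mathcal F_k)\preceq\kappa^2I.$$

Here $\mathcal F_0$ holds the hidden state, and the later steps reveal the votes. If the accuracies given $H$ are nonnegative, Lemma 3 gives the following examples.

- Positive product mixtures have $\kappa=1$.
- If, given $H$, the coordinates of $Z$ form independent blocks of size at most $b$, then $\kappa=\sqrt b$. The model of Chen et al. has constant $H$ and $b=2$.
- If, given $H$, $Z$ is an Ising model with $\max_i\sum_j|\theta_{ij}|\le\alpha<1$, then $\kappa=1/(1-\alpha)$.

The blocks and graphs are unknown and may depend on $H$.

**Inference.** The algorithm has parameters $\kappa\ge1$ and $\eta\in(0,1/4]$. Put $x=\lambda/\kappa$ and $L=12\lceil\log_2(1/\eta)\rceil$. The classifier is specified by $w\in W$ and a positive semidefinite matrix $X$ of trace one. Write $\|x\|_X=\sqrt{x^\top Xx}$ and $v_i=\sqrt{X_{ii}}$, so that $v\in W$. The first line below that applies gives the prediction:
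$$f(x)=\begin{cases}\operatorname{sgn}\langle v,x\rangle&\text{if }\|x\|_X>L,\\ \operatorname{sgn}\langle w,x\rangle&\text{if }|\langle w,x\rangle|>10,\\ \operatorname{sgn}\langle v,x\rangle&\text{if }|\langle v,x\rangle|>10,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$
We set $\operatorname{sgn}0=0$, and the value $0$ stands for a coin flip.

**Learning parameters.** The vector $w$ is trained as a perceptron on the predictions of $f$. The matrix $X$ is trained on the products $xx^\top$, which do not involve the label.

> **Algorithm 1.** Start with $w_1=0$ and $A_1=0$. For $t=1,\dots,n$:
>
> 1. Set $X_t=(\omega_tI-A_t)^{-2}$, with $\omega_t>\|A_t\|$ chosen so that $\operatorname{tr}X_t=1$. Let $f_t$ be the classifier (1) for $(w_t,X_t)$.
> 2. Read the unlabeled point $x_t$ and set
> $$\iota_t=\mathbf 1\{|\langle w_t,x_t\rangle|\le30,\ \|x_t\|_{X_t}\le2L\},\qquad\varphi_t=\mathbf 1\{\|x_t\|_{X_t}\le30\}+\iota_t/L^2.$$
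> 3. Update
> $$w_{t+1}=\operatorname{Proj}_W\Big(w_t+\frac2m\iota_tf_t(x_t)x_t\Big),\qquad A_{t+1}=A_t+\frac{\varphi_t}{62\sqrt m}x_tx_t^\top.$$
>
> Output $\hat f(\lambda)=f_t(\lambda/\kappa)$ for a uniformly random $t\le n$.

Each step needs one $m\times m$ eigendecomposition and one monotone scalar root search.

**Evaluating the model.** We use the classification error $R(f)=\mathbb E[1-Yf(\lambda)]/2$, whereas Chen et al. use cross-entropy. Our benchmarks are
$$\mathrm{OPT}_\gamma=\min_{u\in W}P\big(Y\langle u,\lambda\rangle\le\gamma\big),\qquad R_{\rm lin}=\min_{u\in\mathbb R^m}R\big(\operatorname{sgn}\langle u,\cdot\rangle\big).$$
Both use weights chosen with full knowledge of $P$. Scores $\langle u,\lambda\rangle$ range up to $\sqrt m$, and a margin of order $\kappa$ is on the scale of the noise within one state.

## 4 Theoretical Results

Section 4.1 gives the main bound, and Section 4.2 removes the margin for product mixtures. Section 4.3 treats nonlinear rules, and Section 4.4 gives lower bounds. Proofs are in Appendix A.

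### 4.1 An oracle inequality without labels

**Theorem 1.** *Suppose $P$ is within total variation distance $\eta$ of a $\kappa$-regular law. On $n$ unlabeled points, Algorithm 1 satisfies*
$$\mathbb E\,R(\hat f)\ \le\ \underbrace{\mathrm{OPT}_{100\kappa}}_{\text{benchmark}}\ +\ \underbrace{\frac{m}{50n}}_{\text{sampling error}}\ +\ \underbrace{2L^2\eta}_{\text{contamination}}.$$

The sampling error involves no minimum accuracy and no spectral gap. The contamination term is $O(\eta\log^2(1/\eta))$ for every $m$. If $P$ is itself $\kappa$-regular, then $\eta$ can be taken arbitrarily small at no cost, and no standing bias remains beyond the benchmark.

The proof has three ingredients.

- **Rounding.** For $\mu\ge0$ we have $\|\mu\|_X\le\langle v,\mu\rangle$. So a matrix that detects the signal of a state up to sign yields a nonnegative vote that also recovers the sign.
- **Stopping.** Self-training is unreliable near the boundary, which is where a perceptron learns. We reveal the votes gradually and stop when the expected score first falls to $20$. Given the past at that moment, in any state that $v$ detects, the point is likely to trigger an update with the correct label. This holds however rare the stopping event is.
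- **Compensation.** In other states the perceptron may be misled. The damage is linear in the score of the best vote, while the matrix makes progress quadratic in that score.

### 4.2 Removing the margin

**Corollary 1.** *Let $P$ be a positive product mixture with accuracies at most $1-\delta$, where $\delta\in(0,1)$. With $\kappa=1$ and $\eta$ so small that $2L^2\eta\le m/(50n)$, Algorithm 1 satisfies*
$$\mathbb E\,R(\hat f)\ \le\ R_{\rm lin}\,e^{C_\delta\sqrt{\log(1/R_{\rm lin})}}+\frac{m}{25n}.$$

The first term is $R_{\rm lin}^{1-o(1)}$ as $R_{\rm lin}\to0$, uniformly in $m$ and in the hidden state. Thus unlabeled data attain the error exponent of the best weighted vote in polynomial time. The balanced one-coin Dawid–Skene model, where that vote is the Bayes rule, is the case of constant $H$.

Dependence on $\delta$ is unavoidable. If $Y$ is uniform, one source has accuracy $1-\delta$, and the others guess, then $\lambda$ is uniform and does not reveal the good source.

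### 4.3 Nonlinear aggregation

Different states may call for different weights. Let $\mathcal G$ be any class of convex, coordinatewise nondecreasing, $1$-Lipschitz functions on $\mathbb R^m$. For $g\in\mathcal G$, put
$$s_g(\lambda)=\tfrac12\big(g(\lambda)-g(-\lambda)\big),\qquad f_g=\operatorname{sgn}(s_g)\,\mathbf 1\{|s_g|>6\}.$$
Let $\hat g$ minimize the number of unlabeled training points in the band $\{|s_g|\le6\}$. Let $N_{\mathcal G}(n)$ be the largest number of subsets that these bands cut from $n$ points.

**Theorem 2.** *If $P$ is within total variation distance $\eta\ge0$ of a positive product mixture, then*
$$\mathbb E\,R(f_{\hat g})\ \le\ \inf_{g\in\mathcal G}P\big(|s_g(\lambda)|\le6\big)+\frac{C\log(2nN_{\mathcal G}(2n))}{n}+2\eta.$$

The first term is at most the best margin error $\inf_gP(Ys_g(\lambda)\le6)$. We do not claim that $\hat g$ can be computed efficiently.

Let $\mathcal G_r$ consist of the functions $\max_{h\le r}(\langle u_h,\cdot\rangle+b_h)$ with $u_h\in W$ and $b_h\in\mathbb R$.

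**Corollary 2.** *Let $P$ be a positive product mixture with $r$ states and accuracies at most $1-\delta$, where $\delta\in(0,1)$. Let $Y$ be uniform and independent of $(H,Z)$, and let $R^*$ be the Bayes error. With $\mathcal G=\mathcal G_r$,*
$$\mathbb E\,R(f_{\hat g})\ \le\ r\,R^*e^{C_\delta\sqrt{\log(1/R^*)}}+\frac{Crm\log(2rn)}{n}.$$

No rank, separation or minimum-weight condition is placed on the states.

### 4.4 Lower bounds

**Theorem 3.** *For all sufficiently large $m$, the following hold.*

*(a) For every learner that uses $n$ labeled points, some positive product mixture gives*
$$\mathbb E\,R\ge\mathrm{OPT}_{100}+c\min\{1,m/n\}.$$

*(b) For every learner that uses at most $cm$ labeled points and any number of unlabeled points, some $5$-regular law gives*
$$\mathbb E\,R\ge\mathrm{OPT}_{1/10}+1/20.$$

For $5$-regular laws, therefore, competing at margin $500$ takes no labels, while competing at margin $1/10$ takes $\Omega(m)$ labels.

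Condition (i) cannot be dropped either. Every law satisfies (ii) and (iii) with $\mathcal F_0=\sigma(Z)$. If half the sources are always right and half are always wrong, unlabeled data cannot tell which half is which.

## 5 Applications

We now return to the two decisions considered by Chen et al.: which kind of data to buy, and how to use both.

### 5.1 The data value ratio

Let $\mathcal R_U(n)$ and $\mathcal R_L(n)$ be the minimax values of $\mathbb E R-\mathrm{OPT}_{100}$ over $1$-regular laws, with $n$ unlabeled and $n$ labeled points respectively. The minimax version of their data value ratio is
$$V(n_U)=\frac{n_U}{\min\{n_L:\mathcal R_L(n_L)\le\mathcal R_U(n_U)\}}.$$

**Corollary 3.** *For all sufficiently large $m$ and all $n_U\ge Cm$, we have $1\le V(n_U)\le C$.*

Against this benchmark, hidden confounding does not make the value of a label grow with $n_U$ or with $m$.

### 5.2 Using a few labels for tuning

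Algorithm 1 needs $\kappa$ and $\eta$. A small labeled set can select them, which gives a guarantee for every distribution.

**Corollary 4.** *There is a polynomial-time learner, using $n_U$ unlabeled and $n_L$ labeled points, such that for every $P$,*
$$\mathbb E\,R\ \le\ \inf_{\kappa,\eta}\Big\{\mathrm{OPT}_{200\kappa}+C\eta\log^2\frac1\eta\Big\}+\frac{Cm}{n_U}+C\sqrt{\frac{\log\log(4mn_U)}{n_L}}.$$
*The infimum is over $\kappa\ge1$ and $\eta\in(0,1/4]$ for which $P$ is within total variation distance $\eta$ of a $\kappa$-regular law.*

## 6 Case Study: Generalists and Specialists

We compare estimators on an example that can be solved by hand. Let $Y$ be uniform and independent of $(H,Z)$. There are $\lceil m^{1/4}\rceil$ generalists, with accuracy $1/2$ in every state. The other sources are specialists. They have accuracy $1/2$ in a rare state of probability $1/100$, and they guess otherwise. Sources are independent within each state.

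Every pair that includes a specialist has $\mathbb E\lambda_i\lambda_j=1/400$. So the triplet estimate $(\mathbb E\lambda_i\lambda_j\,\mathbb E\lambda_i\lambda_l/\mathbb E\lambda_j\lambda_l)^{1/2}$ equals $1/20$ whenever $j$ and $l$ are specialists. With unlimited unlabeled data, the median correction therefore returns majority vote. In the common state, the vote total has mean $O(m^{1/4})$ and standard deviation of order $\sqrt m$. By the central limit theorem, the overall error tends to $0.495$.

Naive Bayes with unlimited labels has the same limit, because it gives each specialist a constant positive weight.

Uniform weights on the generalists give $\mathrm{OPT}_{100}\le e^{-cm^{1/4}}$ for large $m$. Hence Algorithm 1 has error at most $e^{-cm^{1/4}}+m/(25n)$, with no labels.

## 7 Conclusion

When sources are no worse than chance and weakly dependent within each hidden state, their dependence need not be modeled. An efficient learner with no labels competes with the best weighted vote at constant margin, at the rate that is optimal with labels.

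Our results are theoretical, the constants are large, and the guarantees concern classification rather than calibrated probabilities. An efficient version of Theorem 2 and an extension to more than two classes remain open.

# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 1

Fix $u\in W$ attaining $\mathrm{OPT}_{100\kappa}$. For a pair $(w,X)$ and a point $x$, write $U=\langle u,x\rangle$, and let $f$ and $\iota$ be as in Algorithm 1. Define the *progress*
$$\Gamma=\frac{\Gamma_1}{10^3}+\frac{\Gamma_2}{10^4},\qquad\Gamma_1=\iota\Big(fU-32+\frac{U^2}{10L^2}\Big),\qquad\Gamma_2=\mathbf 1\{\|x\|_X\le30\}(U^2-1800).$$
By Lemma 1, the total progress over any run is at most $m/50$.

The function $f$ is odd and $\Gamma$ is even. So the loss and the progress on a point $(\lambda,Y)$ are the values of $\ell=(1-f)/2$ and $\Gamma$ at $Z/\kappa$. Put $D=\ell-\Gamma$. We will show that for every fixed $(w,X)$,
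$$\mathbb E_P\,D(Z/\kappa)\le\mathrm{OPT}_{100\kappa}+2L^2\eta.\tag{2}$$
The pair $(w_t,X_t)$ is independent of the $t$th point, so averaging (2) over $t$ proves the theorem.

**A pointwise bound.** We have $fU+U^2/(10L^2)\ge-2.5L^2$ and $L\ge24$. Hence, everywhere,
$$D\le1+0.032+0.0025L^2+0.18\le L^2/100.\tag{3}$$

**A typical event.** Let $z$ have the law of $Z/\kappa$ under the regular distribution. Rescale its martingale $M_k$, so that Definition 1 holds with $\kappa=1$, and write $\mu=M_0$. Extend the probability space to carry $z'$, with the law of $Z/\kappa$ under $P$, such that $\Pr(z'\ne z)\le\eta$.

From now on all functions are evaluated at $z$. Write $T=\langle w,z\rangle$ and $V=\langle v,z\rangle$. By (iii), each of $T,U,V$ has conditional variance at most one at every stopping time. By (i), each has mean at least $-1$ given $\mathcal F_0$. Define
$$G=\{z'=z,\ \ \|z-\mu\|_X\le L/3,\ \ |\langle v,z-\mu\rangle|\le L/3\}.$$
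Lemma 2(a), applied to $X$ and $vv^\top$, gives $\Pr(G^c)\le\eta+2\eta^2\le1.5\eta$.

Since $|X_{ij}|\le v_iv_j$, we have $\|\mu_+\|_X\le\langle v,\mu_+\rangle$. Together with $\|\mu_-\|\le1$, this gives
$$\|\mu\|_X\le\langle v,\mu\rangle+2.\tag{4}$$
On $G$ it follows that $V\ge\|z\|_X-2L/3-2$. Therefore
$$f=1\quad\text{on }G\cap\{\|z\|_X>L\}.\tag{5}$$

Let $\xi=\Pr(U\le100\mid\mathcal F_0)$, $h=(90-U)_+$ and $Q=h/10^3+0.18\cdot\mathbf 1\{U\le100\}$. We always have $\Gamma_2\ge-1800\cdot\mathbf 1\{U\le100\}$, and $f=1$ implies $\Gamma_1\ge-h$. Using also Lemma 2(b),
$$D\le Q\ \text{ whenever }f=1,\qquad\mathbb E[Q\mid\mathcal F_0]\le0.273\,\xi.\tag{6}$$

We claim that
$$\mathbb E[D\mathbf 1_G\mid\mathcal F_0]\le\xi+L^2\Pr(G^c\mid\mathcal F_0).\tag{7}$$
There are three $\mathcal F_0$-measurable cases.

**Case 1: $\|\mu\|_X>4L/3$.** On $G$ we have $\|z\|_X>L$. So (7) follows from (5) and (6).

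**Case 2: $\|\mu\|_X\le4L/3$ and $\langle v,\mu\rangle\ge20$.** On $G$ we have $\|z\|_X\le2L$. Let $\tau$ be the first $k$ with $\langle w,M_k\rangle\le20$, or $\infty$ if there is none. On $G\cap\{\tau=\infty\}$ we have $T>20$, so $f=1$ by (1) and (5), and $D\le Q$.

On $\{\tau<\infty\}$, condition on $\mathcal F_\tau$. If $\Pr(G^c\mid\mathcal F_\tau)>0.01$, then (3) gives
$$\mathbb E[D\mathbf 1_G\mid\mathcal F_\tau]\le L^2\Pr(G^c\mid\mathcal F_\tau).$$
Otherwise, put $S=\langle w,M_\tau\rangle$ and
$$E=G\cap\{|T-S|\le8\}\cap\{\tau>0\text{ or }V>10\}.$$
By Chebyshev's inequality, $\Pr(E^c\mid\mathcal F_\tau)\le0.01+\frac1{64}+0.01\le0.036$.

If $\tau>0$, then $S\in(18,20]$ by (ii), so $T\in(10,28]$ on $E$. If $\tau=0$, then $S\in[-1,20]$, so $T\in[-9,28]$ and $V>10$ on $E$. In both situations $f=\iota=1$ on $E$. Hence $\mathbb E[\ell\mathbf 1_G\mid\mathcal F_\tau]\le0.036$, and the variable $\zeta=\iota f\mathbf 1_G\in[-1,1]$ has conditional mean $\bar\zeta\ge0.928$.

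With $\bar U=\mathbb E[U\mid\mathcal F_\tau]$,
$$\mathbb E[\zeta U\mid\mathcal F_\tau]\ge\bar\zeta\bar U-1\ge90\bar\zeta-(90-\bar U)_+-1\ge82-\mathbb E[h\mid\mathcal F_\tau].$$
Thus $\mathbb E[\Gamma_1\mathbf 1_G\mid\mathcal F_\tau]\ge50-\mathbb E[h\mid\mathcal F_\tau]$, and
$$\mathbb E[D\mathbf 1_G\mid\mathcal F_\tau]\le0.036-0.05+\mathbb E[Q\mid\mathcal F_\tau]\le\mathbb E[Q\mid\mathcal F_\tau].$$
Adding the contributions and using (6) gives (7).

**Case 3: $\langle v,\mu\rangle<20$.** All expectations in this case are conditional on $\mathcal F_0$. By (3) we may assume $\Pr(G^c\mid\mathcal F_0)\le0.01$. Write $\bar U=\langle u,\mu\rangle$.

On $G$, the value $f=-1$ requires $T<-10$ or $V<-10$. Each of these has probability at most $1/81$, so $\mathbb E[\ell\mathbf 1_G]\le\frac12+\frac1{81}\le0.513$. Also $\mathbb E[\Gamma_1\mathbf 1_G]\ge-|\bar U|-33$.

By (4), $\|\mu\|_X<22$, and by (iii), $\mathbb E\|z-\mu\|_X^2\le1$. So $G\cap\{\|z\|_X\le30\}$ has probability at least $1-0.01-\frac1{64}\ge0.97$. The inequality $U^2\ge\bar U^2+2\bar U(U-\bar U)$ now gives
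$$\mathbb E[\Gamma_2\mathbf 1_G]\ge0.97\bar U^2-2|\bar U|-1800.$$
Altogether,
$$\mathbb E[D\mathbf 1_G]\le0.726+0.0012|\bar U|-0.000097\,\bar U^2.$$
The right side is always at most $0.73$, and it is negative when $\bar U\ge97$. When $\bar U<97$, Chebyshev's inequality gives $\xi\ge8/9$. This proves (7).

**Conclusion.** By (3) and (7),
$$\mathbb E D(z')\le\Pr(U\le100)+1.01L^2\Pr(G^c)\le\mathrm{OPT}_{100\kappa}+\eta+1.515L^2\eta.$$
This implies (2). ∎

### A.2 Proof of Corollary 1

Put $\varepsilon=2R_{\rm lin}\in(0,1]$ and $t=\sqrt{\log(1/\varepsilon)}$. Some $w\in\mathbb R^m$ has $P(\langle w,Z\rangle\le0)\le\varepsilon$. By Theorem 1, it suffices to find $u\in W$ with $P(\langle u,Z\rangle\le100)\le\varepsilon e^{C_\delta(1+t)}$.

**Negative weights.** Given $H$, the sums $\langle w_+,Z\rangle$ and $\langle w_-,Z\rangle$ are independent. The second is nonnegative with probability at least $1/2$, because $Z$ stochastically dominates the uniform law. So $P(\langle w_+,Z\rangle\le0)\le2\varepsilon$.

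**Large weights.** Let $\beta=204$ and $k=\lceil200\beta+300t\rceil$. Form $w'$ from $w_+$ by zeroing its $k$ largest entries (all entries, if $m\le k$), and let $a$ be their sum. Given $H$, those sources are all wrong with probability at least $(\delta/2)^k$, independently of the rest. Hence
$$P(\langle w',Z\rangle\le a)\le\varepsilon_1:=2\varepsilon(2/\delta)^k.$$
If $w'=0$, then $\varepsilon_1\ge1$ and any $u$ works. Otherwise let $u=w'/\|w'\|$. If $a\ge100\|w'\|$, we are done. In the remaining case, $\max_iu_i\le100/k$ and $P(\langle u,Z\rangle\le0)\le\varepsilon_1$.

**Small weights.** Form $Z'$ from $Z$ by independently resetting coordinate $i$ to $-1$ with probability $q_i=\beta u_i\le1/2$. Let $\nu=\sum_{i:Z_i=1}u_i^2$. Its mean given $H$ is at least $1/2$, so Hoeffding's inequality gives
$$\Pr(\nu<1/4)\le e^{-k^2/80000}\le\varepsilon.$$
Given $Z$ with $\nu\ge1/4$, the decrease $\langle u,Z-Z'\rangle$ has mean $2\beta\nu\ge102$ and variance at most one. It is therefore at least $100$ with probability at least $3/4$. Thus
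$$P(\langle u,Z\rangle\le100)\le\varepsilon+\tfrac43\Pr(\langle u,Z'\rangle\le0).\tag{8}$$

Given $H$, the log-likelihood ratio of the law of $Z'$ to that of $Z$ is a sum of independent terms. Since $\Pr(Z_i=-1\mid H)\ge\delta/2$, the $i$th term lies in $[-2q_i,2q_i/\delta]$. Its mean under the law of $Z'$ is at most the $\chi^2$ divergence, which is at most $2q_i^2/\delta$. By Hoeffding's inequality, under that law the sum exceeds $(2\beta^2+3\beta t)/\delta$ with probability at most $e^{-9t^2/8}\le\varepsilon$. Changing measure and averaging over $H$,
$$\Pr(\langle u,Z'\rangle\le0)\le\varepsilon+e^{(2\beta^2+3\beta t)/\delta}\varepsilon_1.$$
Substituting into (8) completes the proof. ∎

### A.3 Proof of Theorem 2

Write $B(g)=P(|s_g(\lambda)|\le6)$. First let $P$ be a positive product mixture. Fix $g$, and put $s=s_g(Z)=Ys_g(\lambda)$ and $S_k=\mathbb E[s\mid H,Z_1,\dots,Z_k]$. This martingale has three properties.

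- $S_0\ge0$, because $s_g$ is odd and nondecreasing and $Z$ dominates the uniform law given $H$.
- $|S_k-S_{k-1}|\le2$, by conditional independence and the Lipschitz bound.
- The conditional variance of $s$ is always at most $4$.

For the last property, let $Z^{(i)}$ be $Z$ with coordinate $i$ resampled. Under any product law on the cube, the Efron–Stein inequality and convexity give
$$\operatorname{Var}g(Z)\le\mathbb E\sum_i\big(g(Z)-g(Z^{(i)})\big)_+^2\le4\,\mathbb E\|\nabla g(Z)\|^2\le4,$$
where $\nabla g$ is a subgradient. The same bound holds for $g(-Z)$, and hence for $s$.

Let $\tau$ be the first $k$ with $S_k\le2$. If $\tau$ is finite, then $S_\tau\in[0,2]$. Given the past at time $\tau$, Chebyshev's inequality shows that $s<-6$ has probability at most $1/9$ and that $|s|\le6$ has probability at least $3/4$. Since $s<-6$ forces $\tau<\infty$, we get $P(s<-6)\le\frac4{27}B(g)$. Hence
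$$R(f_g)=P(s<-6)+\tfrac12B(g)\le\tfrac23B(g).$$
If $P$ is only within $\eta$ of such a mixture, it follows that $R(f_g)\le\frac23B(g)+2\eta$ for every $g$.

Let $\hat B$ be the empirical version of $B$. We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1): with probability at least $1-1/n$, every $g\in\mathcal G$ satisfies
$$|B(g)-\hat B(g)|\le2\sqrt{\max\{B(g),\hat B(g)\}\,\log(8nN_{\mathcal G}(2n))/n}.$$
On this event, the arithmetic–geometric mean inequality gives
$$B(\hat g)\le\tfrac32\inf_gB(g)+C\log(2nN_{\mathcal G}(2n))/n.$$
The complementary event contributes at most $1/n$ to the expected error. ∎

### A.4 Proof of Corollary 2

For $g\in\mathcal G_r$, membership of a given point in the band is determined by the signs of $2r^2$ affine functions of the $r(m+1)$ parameters. Counting faces of a hyperplane arrangement gives $\log N_{\mathcal G_r}(2n)\le Crm\log(2rn)$. It remains to find $g\in\mathcal G_r$ with small $B(g)$.

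Let state $h$ have probability $\pi_h>0$ and accuracy vector $\mu^h$. Put $p_h(z)=\pi_h\prod_i(1+\mu_i^hz_i)$ and $p=\sum_hp_h$. Then
$$\Pr(H=h,Z=z)=2^{-m}p_h(z),\qquad R^*=2^{-m-1}\sum_z\min\{p(z),p(-z)\}.$$
Let $t=\sqrt{\log(1/R^*)}$ and $\Lambda=(6t+24)\operatorname{artanh}(1-\delta)/(1-\delta)$, so that $\Lambda\ge t$. Call $h$ *strong* if $\|\mu^h\|>6t+24$, and *weak* otherwise. On the cube, define
$$g_h(z)=\begin{cases}\langle\mu^h,z\rangle/\|\mu^h\|-3t-12&h\text{ strong},\\ \Lambda^{-1}\log p_h(z)&h\text{ weak}.\end{cases}$$
For weak $h$, this is affine with slope $\operatorname{artanh}(\mu^h)/\Lambda\in W$. So $g=\max_hg_h$ belongs to $\mathcal G_r$.

Outside an event of probability at most $(2r+1)R^*$, all of the following hold.

1. For every strong $h$, $g_h(-Z)<-t-12$. This is Hoeffding's inequality, with failure probability at most $R^*$ per state.
2. For every weak $h$, $g_h(-Z)\le t$. This is Markov's inequality with $\mathbb Ep_h(-Z)\le1$, again with failure probability at most $R^*$ per state.
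3. If $H$ is strong, then $g_H(Z)>t+12$. By Hoeffding's inequality this fails with probability at most $R^*$.
4. If $H$ is weak, then $g_H(Z)\ge-t$. Indeed, $\Pr(p_H(Z)<R^*)\le rR^*$.

Suppose these hold and $|g(Z)-g(-Z)|\le12$. By 1 and 2, $g(Z)\le t+12$, so $H$ is weak by 3. By 4, $g(-Z)\ge-t-12$, so by 1 this maximum is attained at a weak state. It follows that $p_H(Z)\le e^{12\Lambda}p(-Z)$. This last event has probability at most
$$r\,2^{-m}\sum_z\min\{p(z),e^{12\Lambda}p(-z)\}\le2re^{12\Lambda}R^*.$$
So $B(g)\le(2r+1+2re^{12\Lambda})R^*$. Since $R^*\le1/2$, Theorem 2 gives the stated bound. ∎

### A.5 Proof of Theorem 3

**(a)** Let $\Delta=110$, $b=100\Delta^2$, $k=\lfloor m/b\rfloor$ and $a=\Delta/\sqrt k$. For large $m$ we have $a^2\le1/2$. Form $k$ disjoint groups of $b$ sources, and choose one special source uniformly and independently in each group.

Let $Y$ be uniform and independent of the state and of $Z$. A point is *hard* with probability $\alpha=\min\{1,1/(4na^2)\}$. On hard points the coordinates of $Z$ are independent, with accuracy $a$ for special sources and $0$ for the others. On all other points every source is right. Uniform unit-norm weights on the special sources give $\mathrm{OPT}_{100}\le\alpha/100$, by Chebyshev's inequality.

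Tell the learner which points are hard, and suppose $N$ training points are. Within one group, let $P_j$ be the law of the hard training data when source $j$ is special. Let $\bar P$ be the average of the $P_j$, and let $\rho$ be the posterior on $j$. By convexity of $1/y$,
$$\mathbb E[\|\rho\|^2\mid N]=\frac1{b^2}\sum_j\int\frac{P_j^2}{\bar P}\le\frac1b\max_{j,l}\int\frac{P_j^2}{P_l}=\frac1b\Big(\frac{1+a^2}{1-a^2}\Big)^N.$$
Since $N$ is binomial, $\mathbb E\|\rho\|^2\le(1+4\alpha a^2)^n/b\le e/b$.

Given the training data, the groups of a hard test vector $Z$ are independent. Each has $\chi^2$ divergence $a^2\|\rho\|^2$ from the uniform law. So the expected Kullback–Leibler divergence of $Z$ from uniform is at most $ka^2e/b=e/100$. By Pinsker's inequality, the expected total variation distance is below $1/8$.

If $Z$ were uniform, every classifier would have error $1/2$. So the average error on hard points is at least $3/8$. The average excess over $\mathrm{OPT}_{100}$ is therefore at least $\alpha/3\ge c\min\{1,m/n\}$.

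**(b)** Let $k$ be the largest odd integer at most $m/10$. Random selection and Hoeffding's inequality give $e^{\Omega(m)}$ sets $J\subseteq[m]$ of size $k$ whose pairwise intersections have size at most $k/5$. For each $J$, let $\lambda$ be uniform on the cube, and let $Y$ be the majority $\operatorname{Maj}_J(\lambda)$, flipped with probability $1/20$.

Then $Z$ has density $1+0.9\operatorname{Maj}_J$ with respect to the uniform law, so $\mathbb EZ\ge0$. Reveal the coordinates in order. At each step, the unrevealed coordinates have conditional density at most $19$, so their second moment matrix is at most $19I$. Their conditional mean thus has norm at most $\sqrt{19}$, and the martingale increments have norm at most $\sqrt{19}+\sqrt{20}<10$. So the law is $5$-regular. By the central limit theorem, $\mathrm{OPT}_{1/10}\le0.14$ for large $m$.

Let $d(f,f')=\mathbb E|f-f'|/2$, so that $R(f)=0.05+0.9\,d(f,\operatorname{Maj}_J)$. The Fourier coefficients of majority depend only on the size of the set and vanish on the empty set. Hence, for $J\ne J'$,
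$$\mathbb E[\operatorname{Maj}_J\operatorname{Maj}_{J'}]=\sum_{S\subseteq J\cap J'}\widehat{\operatorname{Maj}_J}(S)^2\le\frac{|J\cap J'|}{k}\le\frac15.$$
So distinct majorities are at distance at least $0.4$, and any $f$ with $d(f,\operatorname{Maj}_J)<0.2$ identifies $J$.

Unlabeled points carry no information about $J$, and each label carries at most one bit. By Fano's inequality, $cm$ labels identify a uniformly random $J$ with probability at most $0.1$. The average error is then at least $0.05+0.9\cdot0.9\cdot0.2>0.21$. ∎

### A.6 Proofs of Corollaries 3 and 4

Labels can be discarded, so Theorems 1 and 3(a) give
$$c\min\{1,m/n\}\le\mathcal R_L(n)\le\mathcal R_U(n)\le m/(50n).$$
If $n_U>m/(50c)$, then $\mathcal R_L(n_L)\le\mathcal R_U(n_U)$ forces $n_L\ge50c\,n_U$. This proves Corollary 3.

For Corollary 4, run Algorithm 1 for every power of two $\kappa\in[1,2\sqrt m]$ and every $\eta=2^{-j}$ with $2\le j\le2+2\log_2n_U$. This produces $N=O(\log^2(4mn_U))$ classifiers. Return the one with least labeled error. By Hoeffding's maximal inequality, this selection costs at most $\sqrt{2\log(2N)/n_L}$ in expectation.

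Now take any admissible $(\kappa,\eta)$. If $\kappa>\sqrt m$, then $\mathrm{OPT}_{200\kappa}=1$ and there is nothing to prove. Otherwise round both parameters up to the grid and apply Theorem 1. Each parameter at most doubles, unless $\eta$ lies below the grid, in which case the contamination term is $O(1/n_U)$. ∎

## B Auxiliary Lemmas

**Lemma 1** (Total progress). *For any points with $\|x_t\|^2\le m$ and any $u\in W$, the progress of Algorithm 1 satisfies $\sum_t\Gamma(x_t;w_t,X_t)\le m/50$.*

*Proof.* Write $U_t=\langle u,x_t\rangle$. Projection onto $W$ is a contraction, and $|\langle w_t,x_t\rangle|\le30$ when $\iota_t=1$. So
$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2-\frac4m\iota_t\big(f_t(x_t)U_t-31\big).$$
Summing over $t$,
$$\sum_t\iota_t\big(f_t(x_t)U_t-31\big)\le m/4.\tag{9}$$

For $A\succeq0$, define
$$\Phi(A)=\min_{\omega>\|A\|}\big\{\omega+\operatorname{tr}(\omega I-A)^{-1}\big\}.$$
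Then $\Phi(0)=2\sqrt m$ and $\Phi(A)\ge u^\top Au$. For $A_t$, the minimizer is $\omega_t$.

Let $c_t=\varphi_t/(62\sqrt m)$. Since $\varphi_t\|x_t\|_{X_t}\le30+2/L\le31$,
$$c_t\,x_t^\top X_t^{1/2}x_t\le c_t\sqrt m\,\|x_t\|_{X_t}\le\tfrac12.$$
Hence $\omega_tI-A_{t+1}\succ0$, and the Sherman–Morrison formula gives
$$\Phi(A_{t+1})\le\Phi(A_t)+\frac{c_t\,x_t^\top X_tx_t}{1-c_t\,x_t^\top X_t^{1/2}x_t}\le\Phi(A_t)+2c_t\|x_t\|_{X_t}^2.$$
Summing over $t$,
$$\sum_t\varphi_t\big(U_t^2-2\|x_t\|_{X_t}^2\big)\le124m.\tag{10}$$

The $t$th summand in (10) is at least $\Gamma_2+\iota_t(U_t^2/L^2-8)$. Adding $10^{-3}$ times (9) to $10^{-4}$ times (10) bounds the total progress by $m/4000+0.0124m\le m/50$. ∎

**Lemma 2** (Tails and overshoot). *Let $z$ and $M_k$ satisfy (i)–(iii) with $\kappa=1$, and put $\mu=M_0$.*

*(a) If $X\succeq0$ has trace at most one and $j\ge1$ is an integer, then $\Pr(\|z-\mu\|_X>4j\mid\mathcal F_0)\le4^{-j}$.*

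*(b) If $u\in W$ and $U=\langle u,z\rangle$, then $\mathbb E[(90-U)_+\mid\mathcal F_0]\le93\Pr(U\le100\mid\mathcal F_0)$.*

*Proof.* (a) Let $\tau_0=0$, and let $\tau_{i+1}$ be the first $k>\tau_i$ with $\|M_k-M_{\tau_i}\|_X\ge2$. On $\{\tau_i<\infty\}$, condition (iii) gives $\mathbb E[\|z-M_{\tau_i}\|_X^2\mid\mathcal F_{\tau_i}]\le1$. By Doob's maximal inequality, $\Pr(\tau_{i+1}<\infty\mid\mathcal F_{\tau_i})\le1/4$. By (ii), the martingale moves less than $4$ in $\|\cdot\|_X$ between consecutive stopping times. So $\|z-\mu\|_X>4j$ forces $\tau_j<\infty$.

(b) Let $\tau$ be the first $k$ with $\langle u,M_k\rangle\le90$. If $\tau=\infty$, then $(90-U)_+=0$. Otherwise $\langle u,M_\tau\rangle\in[-1,90]$, by (i) and (ii). Then (iii) gives $\mathbb E[(90-U)_+\mid\mathcal F_\tau]\le92$ and $\Pr(U\le100\mid\mathcal F_\tau)\ge0.99$. Since $92/0.99<93$, the claim follows. ∎

**Lemma 3** (Examples). *The three examples after Definition 1 are regular with the stated values of $\kappa$.*

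*Proof.* Take $\mathcal F_0=\sigma(H)$, so that (i) holds.

For independent blocks, reveal one block at a time. Each increment has at most $b$ nonzero coordinates, each of size at most $2$. Each conditional covariance is block diagonal, with blocks of trace at most $b$. Product mixtures are the case $b=1$.

For the Ising model, reveal one coordinate at a time. Fixing coordinates leaves an Ising model with the same bound on the couplings. In such a model, couple the Glauber chains with $Z_i$ fixed to $1$ and to $-1$, optimally at each update, and take a stationary law of the coupled chain. The disagreement probabilities satisfy $d_i=1$ and $d_j\le\sum_l|\theta_{jl}|d_l$ for $j\ne i$. Hence $\sum_jd_j\le1/(1-\alpha)$.

The vector $y=\mathbb E[Z\mid Z_i=1]-\mathbb E[Z\mid Z_i=-1]$ therefore has $\|y\|_1\le2/(1-\alpha)$. The increment from revealing $Z_i$ is $y$ times a scalar in $[-1,1]$, which gives (ii). Row $i$ of the conditional covariance is $\operatorname{Var}(Z_i)\,y/2$. Its absolute row sums are thus at most $1/(1-\alpha)$, which gives (iii). ∎
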